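# Pricing against a Budget and ROI Constrained Buyer with a Capital Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser (buyer) with a budget and a target return on investment (ROI) $\gamma$ may also charge herself a capital cost $\alpha<\gamma$ per unit spent. When $\alpha=0$, the revenue of a seller who posts prices to her is known to be bell-shaped. We show that this fails for every $\alpha>0$, and we determine how the capital cost affects the seller's ability to learn. The buyer best responds to each price, her bounded i.i.d. valuations have an arbitrary unknown distribution, and the seller chooses prices from an interval and observes only purchases. With $\kappa=\alpha/\gamma$, the minimax regret over $T$ periods is $\Theta(\log T)$ at $\kappa=0$ and
$$\Theta\Big(\sqrt{T\log T}+\min\{\kappa T,\;T^{2/3}\}\Big)$$
uniformly over $\kappa\in(0,1)$. The upper bound rests on a hidden "pivot" price, which is nearly optimal and above which the reciprocal of demand is convex. We also show that a seller who does not know $\kappa$ cannot attain all these rates at once.

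*Key words*: Online advertising, pricing, return-on-investment, capital cost, minimax regret

## 1. Introduction

Advertisers differ in how much they care about the money they spend. Some maximize acquired value subject to budget and ROI constraints, while others subtract their payments. The capital cost model covers both: an impression of value $v$ bought at price $d$ yields utility $v-\alpha d$.

Golrezaei et al. (2021) solve the buyer's bidding problem in this model for general $\alpha$. For the seller's problem they set $\alpha=0$, prove that revenue is bell-shaped in the price, and locate its peak by binary search. Their footnote 10 argues that $\alpha=0$ loses no generality, because $v$ can be replaced by $v-\alpha d$. A similar remark appears in Golrezaei et al. (2023). However, the new valuation depends on the price and may be negative, so the substitution does not preserve comparisons between prices. Their pricing theorems, stated for $\alpha=0$, are unaffected, but a question remains:

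*How does the difficulty of learning to price depend on the buyer's capital cost? Is a buyer who cares very little about payments almost as easy to sell to as one who does not care at all?*

**The minimax regret.** We answer this for a buyer who best responds to each price, with arbitrary valuation distributions on $(0,1]$ and prices in $[0,1]$. The relevant parameter is $\kappa=\alpha/\gamma$. Every entry below is tight up to absolute constants (Theorem 5).

| Relative capital cost | Minimax regret |
|---|---|
| $\kappa=0$ | $\log T$ |
| $0<\kappa\le\sqrt{\log T/T}$ | $\sqrt{T\log T}$ |
| $\sqrt{\log T/T}\le\kappa\le T^{-1/3}$ | $\kappa T$ |
| $T^{-1/3}\le\kappa<1$ | $T^{2/3}$ |

The rate jumps at zero. Already at $\kappa=T^{-1/3}$, the problem is as hard as pricing against an arbitrary demand curve.

**Pricing without a bell shape.** For $\kappa>0$, revenue may have many peaks. We show that some pivot price nevertheless earns within $\kappa$ of the first-best revenue, and that the reciprocal of demand is convex above it. Our algorithm descends toward this unknown price and competes with it at regret $O(\sqrt{T\log T})$. With different parameters it also handles buyers who only track their best response approximately.

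The closest earlier guarantees are the following. Golrezaei et al. (2023) obtain $O(T^{1/2+\epsilon})$ regret against a best-responding buyer with $\alpha=0$, for a fixed finite price set and large $T$. Singla and Wang (2024) obtain $O(\sqrt T\log T)$ for Myerson-regular demand. Jiang and Skoulakis (2026) show that an ROI constrained buyer has regular demand if $\alpha=0$ or if her valuations are themselves regular. All of these cases have single-peaked revenue. Our Theorem 2 needs regularity only above the benchmark price, and on regular demand it improves the bound of Singla and Wang by a factor $\sqrt{\log T}$.

**Unknown capital cost.** A policy with regret at most $R$ against all buyers with $\alpha=0$ must suffer $\Omega(T\min\{\kappa,R^{-1/2}\})$ at relative capital cost $\kappa$. For $\sqrt{T\log T}\le R\le T^{2/3}$, we give one policy with regret $O(R+T\min\{\kappa,R^{-1/2}\})$ for all $\kappa$.

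Appendix A discusses further related work and the techniques we borrow.

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and set $1/0=\infty$. Logarithms are natural unless a base is shown. The constants $c,C$, and those hidden in asymptotic notation, are absolute.

**Model.** In each period $t\in[T]$, where $T\ge2$ is known, the seller posts a price $d_t\in[0,1]$ and observes the purchase decision $z_t\in\{0,1\}$. The buyer's valuations are i.i.d. from a distribution $F$ on $(0,1]$. She has a budget rate $\rho>0$, a target ROI $\gamma\ge1$ and a capital cost $\alpha\in[0,\gamma)$. The seller does not know $F,\rho,\gamma$. This is the pricing model of Golrezaei et al. (2021), except that we allow $\alpha>0$ and do not restrict prices or valuations to finite sets.

**Buyer's best response.** At price $d$ the buyer chooses acceptance probabilities $\chi(v)\in[0,1]$ to solve
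$$\max\ \mathbb E[(v-\alpha d)\chi(v)]\quad\text{s.t.}\quad \mathbb E[(v-\gamma d)\chi(v)]\ge0,\qquad d\,\mathbb E[\chi(v)]\le\rho ,$$
breaking ties in favor of buying. Put $u=v/\gamma$ and $\kappa=\alpha/\gamma$. Let $W(x)$ be the contribution to $\mathbb E[u]$ of the highest $x$ fraction of valuations. This function is concave and nondecreasing on $[0,1]$, with $W(0)=0$. Define
$$S(d)=\mathbb P(u\ge\kappa d),\qquad q^{\mathsf R}(d)=\max\{x\in[0,1]:W(x)\ge dx\}.$$

For a given purchase probability $x$, accepting the highest valuations is best for both the objective and the ROI constraint. So the buyer maximizes $W(x)-\kappa dx$ over $0\le x\le\min\{q^{\mathsf R}(d),\rho/d\}$. The largest maximizer of this concave function on $[0,1]$ is $S(d)$. Her *demand* and the seller's *revenue function* are therefore
$$q(d)=\min\{S(d),\,q^{\mathsf R}(d),\,\rho/d\},\qquad \pi(d)=d\,q(d).\tag{1}$$
This is the threshold solution in Theorem 1 of Golrezaei et al. (2021). Note that $q$ is nonincreasing and $q(0)=1$.

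Except in Theorem 3, the buyer *best responds* in every period: given the past and $d_t$, the decision $z_t$ is Bernoulli with mean $q(d_t)$. Such a buyer meets both constraints in expectation and does not try to influence future prices.

**Seller's regret.** Let $\pi^*=\sup_d\pi(d)$ and
$$\mathrm{Reg}=T\pi^*-\mathbb E\sum_{t\in[T]}d_tz_t .$$
The *minimax regret* $\mathrm{Reg}^*(T,\kappa)$ is the infimum over randomized policies, which may depend on $T$ and $\kappa$, of the supremum of $\mathrm{Reg}$ over best-responding buyers with $\alpha/\gamma=\kappa$. The two constraints imply $\pi^*\le\mathrm{FB}:=\min\{\rho,\mathbb E[u]\}$, which we call the *first-best revenue*.

## 3. Failure of the Bell Shape and the Pivot Price

A buyer with $\alpha>0$ declines impressions worth less than $\alpha d$, even when both constraints are slack. Such impressions add little to her value, but they may account for much of her spending.

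**Example 1.** Fix any $\alpha\in(0,1)$. Let $\gamma=1$ and $\rho=0.7$, and let $v$ equal $\alpha/2$ or $1$ with equal probability. By (1), $\pi(d)=d$ for $d\le1/2$ and $\pi(d)=d/2$ for $d>1/2$. The prices $0.5,\,0.6,\,0.9$ earn $0.5,\,0.3,\,0.45$, and neither constraint binds at any of them.

The following structure does survive.

**Theorem 1 (Pivot price).** *Every buyer has a price $d^\circ\in(0,1]$ such that*

1. *$1/q$ is convex on $[d^\circ,1]$, as a function with values in $[1,\infty]$;*
2. *$\pi(d^\circ)\ge\mathrm{FB}-\kappa\ge\pi^*-\kappa$.*

The pivot is the highest price at which buying all impressions of nonnegative utility (and at least some) meets the ROI target. The proof is in Appendix B.

## 4. Pricing Algorithm against a Buyer with a Capital Cost

The proofs for this section are in Appendix C.

### 4.1. Zero Capital Cost

When $\alpha=0$, (1) gives $q(d)=1$ for all $d\le\mathrm{FB}$. A single rejection then proves that a price is too high.

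**Proposition 1.** *Let $U_1=1$ and post $d_t=(U_t-1/t)_+$. Set $U_{t+1}=d_t$ after a rejection and $U_{t+1}=U_t$ otherwise. If $\alpha=0$, then almost surely $\sum_td_tz_t\ge T\cdot\mathrm{FB}-1-\log T$.*

### 4.2. Descending Level Search

For $\alpha>0$ a rejection proves nothing. We still maintain an optimistic revenue estimate $U$. We now lower it only after a whole search has failed to find a price that sustains a revenue *level* $L$ slightly below $U$.

The basic operation is $\mathsf{Hold}(x)$, which uses the level $L$ and an *allowance* $a\ge1$. It posts price $x$ until the shortfall $A=\sum(L-xz_t)$, summed from the start of the hold, first exceeds $a$. This may never happen. If the hold ends after $Y$ sales, it returns
$$\hat g=\min\{A/Y,\,5\}.$$
This estimates the *shortfall per sale*
$$g(x)=\frac{L}{q(x)}-x=\frac{L-\pi(x)}{q(x)}.$$
For $L>0$, Theorem 1 shows that $g$ is convex on $[d^\circ,1]$.

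---

**Algorithm 1** $\mathsf{Search}(L,a,\eta)$, with a fixed hint price $p\in[0,1]$

1. **Hint.** Run $\mathsf{Hold}(p)$.
2. **Bisection.** Set $x=0$ and $x'=1$. While $x'-x>\eta$: let $y=(x+x')/2$, and set $x\leftarrow y$ if $\mathsf{Hold}(y)\le3$ and $x'\leftarrow y$ otherwise.
3. **Descent.** For $k=0,1,\dots$, as long as $x\ge0$, set $x\leftarrow x-2^{k-6}\eta\,(\mathsf{Hold}(x)+\eta)^2$.
4. Report that the search is *exhausted*.

---

**Algorithm 2** Descending Level Search

**Input:** hint $p$ and allowances $a_i\ge1$.

1. Set $U=1$ and $N=9+4\lceil\log_2T\rceil$.
2. For $i=0,\dots,\lfloor\log_2T\rfloor$, let epoch $i$ consist of the periods $t\le T$ with $2^i\le t<2^{i+1}$, and set $\eta_i=2Na_i/2^i$.
3. During epoch $i$, repeatedly run $\mathsf{Search}(U-3\eta_i,a_i,\eta_i)$, and set $U\leftarrow U-\eta_i$ after each exhausted search. Abandon any unfinished search when the epoch ends.

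---

The square in the descent is what makes the search work. Suppose the pivot sustains the level and the estimates are exact. Let $r_k$ be the fraction of the remaining distance to $d^\circ-\eta$ covered by step $k$. Convexity gives $r_{k+1}\le2r_k(1-r_k)\le1/2$, so the descent never jumps over the good prices. Meanwhile, the factor $2^k$ limits it to $O(\log T)$ steps on every demand curve.

### 4.3. Regret Analysis

The main guarantee uses only the first property of the pivot.

**Theorem 2 (Competing with the pivot).** *Let $q:[0,1]\to[0,1]$ be any nonincreasing demand with $q(0)=1$, and let $z_t$ be conditionally Bernoulli with mean $q(d_t)$. Suppose $1/q$ is convex on $[d^\circ,1]$ for some unknown $d^\circ$. For a large enough absolute constant $C_1$, Algorithm 2 with $a_i=C_1\sqrt{T/N}\,(2^i/T)^{1/4}$ satisfies*
$$\mathbb E\sum_td_tz_t\ \ge\ T\max\{\pi(d^\circ),\pi(p)\}-C\sqrt{T\log T}.$$

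By Theorem 1, the seller thus comes within $\kappa T+O(\sqrt{T\log T})$ of $T\cdot\mathrm{FB}$ without knowing $\kappa$.

The algorithm also tolerates a buyer who is still learning. The next hypothesis is the $\xi$-adaptivity of Golrezaei et al. (2021, 2023), imposed on all constant-price blocks simultaneously.

**Theorem 3 (Adaptive buyers).** *Let $B\ge1$ and $\xi\in(0,1/2]$ be known. Suppose that, with probability at least $1-1/T$, every block of $n$ consecutive periods with a common price $d$ satisfies $|\sum z_t-nq(d)|\le Bn^{1-\xi}$, where $q$ is given by (1). Then Algorithm 2 with $a_i=100B\,2^{i(1-\xi)}$ has expected revenue at least $T(\mathrm{FB}-\kappa)-CBT^{1-\xi}\log T$.*

When $\kappa$ is large, a price below the pivot may be substantially better than the pivot. The hint handles this case. Fix an integer $1\le M\le T^{1/3}$. Run the bandit algorithm MOSS (Lemma 5) on the prices $0,\frac1M,\dots,\frac{M-1}M$ for $M^3$ periods. Let $p$ be the price posted in a uniformly random one of these periods. Then run Algorithm 2, tuned as in Theorem 2, on the remaining horizon.

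**Corollary 1.** *Against every best-responding buyer, this policy has*
$$\mathrm{Reg}\le C\sqrt{T\log T}+50M^2+T\min\{\kappa,50/M\}.$$

## 5. Lower Bounds and the Minimax Regret

**Theorem 4 (Lower bounds).** *There are absolute constants $c>0$ and $T_0$ such that the following hold for every $T\ge T_0$ and every pricing policy, with all buyers best responding.*

1. *Some buyer with $\alpha=0$ causes regret at least $c\log T$.*
2. *For each $\kappa\in(0,1)$, some buyer with $\alpha/\gamma=\kappa$ causes regret at least $c\min\{\kappa T,T^{2/3}\}$.*
3. *If the policy has regret at most $R$ against every buyer with $\alpha=0$, then for each $\kappa\in(0,1)$ some buyer with $\alpha/\gamma=\kappa$ causes regret at least $cT\min\{\kappa,R^{-1/2}\}$.*
4. *For each $\kappa\in(0,1)$, some buyer with $\alpha/\gamma=\kappa$ causes regret at least $c\sqrt{T\log T}$.*

The proof is in Appendix D. Valuations of order $\kappa$ give wide freedom to shape $S$, and they create ROI slack of order $\kappa$. Parts 2 and 3 use this slack to hide a narrow revenue peak. Part 4 needs no slack. It hides the pivot at one of $\Theta(\log T)$ distances from the highest price, which explains the factor $\sqrt{\log T}$.

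**Theorem 5 (Minimax regret).** *For $T\ge T_0$ we have $\mathrm{Reg}^*(T,0)=\Theta(\log T)$ and, uniformly over $\kappa\in(0,1)$,*
$$\mathrm{Reg}^*(T,\kappa)=\Theta\Big(\sqrt{T\log T}+\min\{\kappa T,T^{2/3}\}\Big).$$

*Proof.* The lower bounds are parts 1, 2 and 4 of Theorem 4. For the upper bounds, use Proposition 1 if $\kappa=0$. Otherwise use Corollary 1, with $M=1$ if $\kappa\le T^{-1/3}$ and $M=\lfloor T^{1/3}\rfloor$ if not. ∎

**Remark 1 (Unknown capital cost).** For $\sqrt{T\log T}\le R\le T^{2/3}$, Corollary 1 with $M=\lfloor\sqrt R\rfloor$ gives regret $O(R+T\min\{\kappa,R^{-1/2}\})$ for all $\kappa$ at once. By Theorem 4(3), any policy with regret $O(R)$ at $\kappa=0$ must pay the second term. In particular, $O(\log T)$ regret at $\kappa=0$ forces worst-case regret of order at least $T/\sqrt{\log T}$ at every fixed $\kappa>0$.

# Appendices

## A. Extended Literature Review

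**Pricing against value maximizers.** That a seller can extract the first-best revenue from value maximizers goes back to Balseiro et al. (2021). Deng et al. (2022) and Jiang and Skoulakis (2026) study posted prices for several such buyers. The latter also allow a capital cost when valuations are regular, and learn prices with additive loss $O(T^{2/3})$. The convexity of $1/q^{\mathsf R}$ used in Theorem 1 is a form of their regularity lemma. It is also known in risk analysis, where $q^{\mathsf R}$ is called the buffered probability of exceedance (Mafusalov and Uryasev 2018). Theorem 1 adds that, for every valuation distribution, the convex region contains a nearly first-best price.

**Learning a demand curve.** The $T^{2/3}$ rate for unrestricted demand originates with Kleinberg and Leighton (2003). Hiding a peak in a nearly flat revenue curve is a standard lower bound device; see also Paes Leme et al. (2023) and Chen et al. (2026). Parts 2 and 3 of Theorem 4 use it, and the new step is to realize such curves under an ROI constraint. Singla and Wang (2024) exploit concavity *below* the optimal price together with a single peak. We assume nothing below the pivot except monotone demand.

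**Other techniques.** A hold is a one-sided sequential test in the tradition of Wald (1945). The descent was suggested by the logarithmic iteration bounds for Newton's method in fractional optimization (Radzik 1992). Tradeoffs resembling Remark 1 are known for bandits with unknown smoothness (Locatelli and Carpentier 2018, Hadiji 2019). From Hadiji we take the idea of summarizing a run of MOSS by a random one of its plays.

## B. Proofs for Section 3

**Proof of Theorem 1.** Let $\bar u\in(0,1]$ be the essential supremum of $u$. For $d\in[0,\bar u]$ we have $\kappa d<\bar u$, so $S(d)>0$. The map
$$\mu(d)=\mathbb E[u\mid u\ge\kappa d]=W(S(d))/S(d)$$
is nondecreasing from $[0,\bar u]$ into $(0,\bar u]$. Let $d^\circ=\sup\{d\le\bar u:\mu(d)\ge d\}$. Monotonicity gives $\mu(d^\circ)\ge d^\circ$, and hence $\mu(\mu(d^\circ))\ge\mu(d^\circ)$. By maximality, $\mu(d^\circ)=d^\circ>0$.

We claim that $q^{\mathsf R}\le S$ on $[d^\circ,1]$, with equality at $d^\circ$.

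- If $d>\bar u$, then $q^{\mathsf R}(d)=0$.
- If $d^\circ<d\le\bar u$, then $W(S(d))<dS(d)$, so $q^{\mathsf R}(d)<S(d)$.
- At $d^\circ$, put $s=S(d^\circ)$. Then $W(s)=d^\circ s$, and $W(x)\le W(s)+\kappa d^\circ(x-s)<d^\circ x$ for $x>s$.

Thus $1/q(d)=\max\{1/q^{\mathsf R}(d),d/\rho\}$ on $[d^\circ,1]$. The epigraph of $1/q^{\mathsf R}$ is $\{(d,y):y\ge1,\ yW(1/y)\ge d\}$. This set is convex, because $yW(1/y)$ is the perspective of a concave function. This proves part 1.

For part 2, we have $\pi(d^\circ)=\min\{\rho,W(s)\}$ and $W(s)=\mathbb E[u]-\mathbb E[u\,\mathbb I\{u<\kappa d^\circ\}]\ge\mathbb E[u]-\kappa$. ∎

## C. Proofs for Section 4

### C.1. Proof of Proposition 1

Rejections occur only at prices above $\mathrm{FB}$. Hence $x_t:=U_t-\mathrm{FB}\ge0$ and $x_{t+1}=x_t-(1-z_t)/t$. Summing the identity $tx_{t+1}-(t-1)x_t=x_t-(1-z_t)$ gives $\sum_tx_t\ge\sum_t(1-z_t)$. Moreover,
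$$\mathrm{FB}-d_tz_t\le(\mathrm{FB}-d_t)+(1-z_t)\le 1/t-x_t+(1-z_t).$$
The total loss is therefore at most $\sum_t1/t\le1+\log T$. ∎

### C.2. Three Lemmas

**Lemma 1 (Revenue accounting).** *Let $U_{T+1}$ be the final value of $U$ in Algorithm 2. For every sequence of buyer decisions,*
$$\sum_td_tz_t\ge TU_{T+1}-8N\sum_ia_i.$$

*Proof.* Since $\eta_i\ge1/T$, bisection uses at most $\lceil\log_2T\rceil$ holds. Descent step $k$ has length at least $2^{k-6}T^{-3}$, which exceeds $1$ at $k=7+3\lceil\log_2T\rceil$. So a search has at most $N$ holds. As $L\le1$, the total shortfall of a search in epoch $i$, finished or not, is at most $N(a_i+1)\le2^i\eta_i$.

Let $U_t$ be the value of $U$ during period $t$, let $i(t)$ be the epoch of $t$, and let $n_i$ count the exhausted searches in epoch $i$. Each epoch has at most one other search, so
$$\sum_t\big(U_t-3\eta_{i(t)}-d_tz_t\big)\le\sum_i(n_i+1)2^i\eta_i .$$
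Summation by parts gives
$$\sum_tU_t=TU_{T+1}+\sum_tt(U_t-U_{t+1})\ge TU_{T+1}+\sum_in_i2^i\eta_i .$$
Combining these with $\sum_t\eta_{i(t)}\le\sum_i2^i\eta_i=2N\sum_ia_i$ proves the lemma. ∎

The next two lemmas use the hypotheses of Theorem 2. Probabilities are conditional on the history at the start of the hold or search.

**Lemma 2 (Accuracy of a hold).** *Let $0<L\le1$, $x\in[0,1]$ and $\bar g=\min\{g(x),5\}$. For every $\delta>0$,*
$$\mathbb P\big(\mathsf{Hold}(x)\text{ ends and }|\hat g-\bar g|\ge\delta\big)\le2\exp\Big(-\frac{a\delta^2}{144(\bar g_++\delta)}\Big).$$

*Proof.* Since $\hat g\in(0,5]$ and $\bar g\in(-1,5]$, we may assume $\delta\le6$. Write $q=q(x)$, $\lambda=\delta/72$ and $h=a\delta/(2(\bar g_++\delta))$. For $s\in[0,5]$, let $Z_n$ be the sum of $L-(x+s)z_t$ over the first $n$ periods of the hold. When the hold ends, $Z=A-sY$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
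$$\mathbb E\,e^{\pm\lambda(L-(x+s)z_t)}\le\exp\big(\pm\lambda(L-q(x+s))+36q\lambda^2\big),\tag{2}$$
where $36q\lambda^2=\lambda q\delta/2$.

*Overestimates.* The event $\hat g\ge\bar g+\delta$ is possible only if $\bar g=g(x)\le5-\delta$. Take $s=(\bar g+\delta/2)_+$. Then $L-q(x+s)=q(\bar g-s)\le-q\delta/2$, so $e^{\lambda Z_n}$ is a supermartingale by (2). If $s=0$, the hold ends with $Z=A\ge h$. If $s>0$, the event implies $Y\le A/(\bar g+\delta)$, and again $Z\ge h$.

*Underestimates.* The event $\hat g\le\bar g-\delta$ is possible only if $\bar g>\delta$. Take $s=\bar g-\delta/2$. Since $L\ge q(x+\bar g)$, we have $L-q(x+s)\ge q\delta/2$, so $e^{-\lambda Z_n}$ is a supermartingale. The event implies $Y\ge A/(\bar g-\delta)$, and hence $-Z\ge h$.

By Ville's maximal inequality, each event has probability at most $e^{-\lambda h}$. ∎

**Lemma 3 (A sustainable level is rarely abandoned).** *If $\max\{\pi(d^\circ),\pi(p)\}\ge L+2\eta$, then $\mathsf{Search}(L,a,\eta)$ is exhausted with probability at most $C_0/(a\eta)^3$, for an absolute constant $C_0$.*

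*Proof.* If $L\le0$, no hold ends. So assume $L>0$, which forces $\eta<1/2$.

We assign tolerances $\delta$ to holds. A hold with a tolerance is *bad* if it ends with $|\hat g-\bar g|\ge\delta$. A hint or descent hold with $g\le-\eta/2$ is called *terminal* and gets $\delta=\eta/2$. Since $\hat g>0$, a terminal hold is bad whenever it ends. By Lemma 2 and $e^{-y}\le6/y^3$, this has probability at most
$$2e^{-a\eta/288}\le C/(a\eta)^3.\tag{3}$$
If $\pi(p)\ge L+2\eta$, the hint hold is terminal and we are done. Assume from now on that $\pi(d^\circ)\ge L+2\eta$ and that the hint hold is not terminal.

*Step 1: geometry.* Put $G=g+\eta$ and $d^-=d^\circ-\eta>0$. For $x\in[d^-,d^\circ]$ we have $\pi(x)\ge xq(d^\circ)\ge L+\eta$, so $G(x)\le0$. If $d^\circ<y\le x$ and $0<G(x)<\infty$, convexity and $G(d^\circ)\le0$ give
$$G(y)\le G(x)\frac{y-d^\circ}{x-d^\circ}\le G(x)\frac{y-d^-}{x-d^-}.\tag{4}$$

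*Step 2: bisection.* Give these holds tolerance $2$, and suppose none is bad. If $y\le d^\circ$, then $g(y)\le L/q(d^\circ)\le1$, so $\hat g<3$. Hence $x'\ge d^\circ$ throughout. If $\hat g\le3$, then $g(y)<5$. Also $g(0)=L<5$. The descent therefore starts at a price $x_0\ge d^-$ with $g(x_0)<5$.

*Step 3: descent.* Let $x_k$ be the price in step $k$, and define
$$G_k=G(x_k),\qquad D_k=x_k-d^-,\qquad r_k=2^{k-6}\eta\,G_k^2/D_k .$$
We claim that if step $k$ is reached with no earlier bad hold, then $x_k\ge d^-$, and either the hold is terminal (that is, $G_k\le\eta/2$) or
$$x_k>d^\circ,\qquad g(x_k)<5,\qquad r_k\le2/3.\tag{5}$$
In the nonterminal case we assign the tolerance $\delta_k=G_k/(15\sqrt{r_k})$.

If hold $0$ is nonterminal, Step 1 gives $x_0>d^\circ$. Then $D_0>\eta$ and $G_0\le6$, so $r_0\le36/64$ and (5) holds.

Now suppose hold $k$ ends and is not bad. It is then nonterminal. The step covers the fraction
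$$\sigma_k=r_k\Big(\frac{\hat g+\eta}{G_k}\Big)^2$$
of $D_k$, and the choice of $\delta_k$ gives $|\sqrt{\sigma_k}-\sqrt{r_k}|<1/15$. Thus $\sigma_k<1$ and $D_{k+1}=(1-\sigma_k)D_k>0$. If hold $k+1$ is nonterminal, then $x_{k+1}>d^\circ$, and (4) yields
$$G_{k+1}\le(1-\sigma_k)G_k,\qquad r_{k+1}\le2r_k(1-\sigma_k).\tag{6}$$
In particular $g(x_{k+1})<5$. If $r_k\le1/3$, then $r_{k+1}\le2/3$. If $r_k>1/3$, then $\sigma_k\ge(1-\sqrt3/15)^2r_k\ge\frac34r_k$, so $r_{k+1}\le2r_k(1-\frac34r_k)\le2/3$. This proves the claim.

Since $d^->0$, **the search cannot be exhausted without a bad hold.**

*Step 4: summing the risks.* The probability of a bad hold is at most the expected sum of the bounds of Lemma 2 over the holds started with no earlier bad hold. We bound this sum on every sample path.

At most one such hold is terminal, and it contributes (3). There are at most $\lceil\log_2(1/\eta)\rceil\le\eta^{-3}$ bisection holds, each contributing at most $2e^{-a/252}\le C/a^3$.

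A nonterminal descent hold has $\bar g_+\le G_k\le15\delta_k$. It contributes at most
$$2e^{-a\delta_k/2304}\le\frac{Cr_k^{3/2}}{a^3G_k^3}\le\frac{C}{a^3}\cdot\frac{r_k}{G_k^3}.$$
Since $\hat g>0$, we have $\sigma_k\ge r_k\eta^2/G_k^2$. For each of these holds except the last, (6) therefore gives
$$\frac{r_k}{G_k^3}\le\frac{\sigma_k}{\eta^2G_k}\le\frac1{\eta^2}\Big(\frac1{G_{k+1}}-\frac1{G_k}\Big).$$
All the $G_k$ involved exceed $\eta/2$. So these terms telescope to at most $2/\eta^3$, and the last hold has $r_k/G_k^3\le8/\eta^3$. The whole sum is at most $C_0/(a\eta)^3$. ∎

### C.3. Proof of Theorem 2

Let $\pi^\dagger=\max\{\pi(d^\circ),\pi(p)\}$ and $\tau_i=2^i/T\le1$. Choose $C_1\ge5$ with $4C_1^6\ge C_0$. Since $N\le25\sqrt T$, all $a_i$ are at least $1$. Furthermore,
$$\eta_i=2C_1\sqrt{N/T}\,\tau_i^{-3/4},\qquad a_i\eta_i=2C_1^2\tau_i^{-1/2}.$$

Call a search in epoch $i$ *safe* if $U-\eta_i\le\pi^\dagger$ at its start. This is exactly the hypothesis of Lemma 3, so a safe search is exhausted with conditional probability at most $\frac12\tau_i^{3/2}$. A search that is not exhausted is the last of its epoch. Hence the number $m_i$ of exhausted safe searches in epoch $i$ satisfies $\mathbb P(m_i\ge n)\le(\frac12\tau_i^{3/2})^n$, and $\mathbb E[m_i]\le\tau_i^{3/2}$.

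Initially $U\ge\pi^\dagger$, and every decrease that leaves $U$ below $\pi^\dagger$ comes from a safe search. Therefore
$$\mathbb E[\pi^\dagger-U_{T+1}]\le\sum_i\eta_i\,\mathbb E[m_i]\le2C_1\sqrt{N/T}\sum_i\tau_i^{3/4}=O\big(\sqrt{N/T}\big).$$
Also $N\sum_ia_i=O(\sqrt{NT})$. Lemma 1 and $N=O(\log T)$ finish the proof. ∎

### C.4. Proof of Theorem 3

Work on the event in the hypothesis. We show that no hold in a safe search is bad. Consider a hold in epoch $i$ that ends after $n\le2^i$ periods. It satisfies $|Y-nq(x)|\le a_i/100<A/100$.

- If $g=g(x)\le5$, then $A-gY=(g+x)(nq(x)-Y)$, so $|A-gY|<0.06A$. This forces $g>0$ and $|\hat g-g|\le\frac{0.06}{0.94}g<g/15$.
- If $g>5$, then $A\ge(x+5)nq(x)-xY\ge5Y-0.06A$, so $\hat g>4$.

Thus terminal holds never end, and the other holds meet their tolerances. Steps 1–3 in the proof of Lemma 3 are deterministic, so no safe search is exhausted. Hence $U_{T+1}\ge\pi(d^\circ)\ge\mathrm{FB}-\kappa$. Now apply Lemma 1 with $\sum_ia_i=O(BT^{1-\xi})$. The complementary event costs at most $1$ in expectation. ∎

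### C.5. Proof of Corollary 1

Because $q$ is nonincreasing, rounding a price down to the grid loses at most $1/M$. By Lemma 5, the regret in the first $M^3$ periods is at most $M^2+49M^2$. Dividing by $M^3$ gives $\mathbb E[\pi^*-\pi(p)]\le50/M$. Theorem 1 gives $\pi^*-\pi(d^\circ)\le\kappa$. Apply Theorem 2, conditionally on $p$, to the remaining periods. If fewer than two remain, they cost at most $1$. ∎

## D. Proofs for Section 5

All buyers in this appendix have $\gamma=\rho=1$. Thus $u=v$, $\alpha=\kappa$ and $q=\min\{S,q^{\mathsf R}\}$. Fix a policy, and let $c_1=192^{-2}$.

**Lemma 4.** *Let $q_0,q_1$ be demands with revenue functions $\pi_0,\pi_1$, and let $f=\pi_1-\pi_0$. Suppose that, for some $\epsilon>0$:*

- *$0\le f\le6\epsilon$ and $\sup\pi_1\ge\sup\pi_0+\epsilon$;*
- *$q_1(d)\ne q_0(d)$ only if $d\ge\frac12$ and $q_1(d)\in[\frac14,\frac34]$;*
- *$H=\sum_tf(d_t)$ has mean $\mathbb E_0[H]\le\min\{\epsilon T/4,\ c_1/\epsilon\}$ under $q_0$.*

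*Then the regret under $q_1$ is at least $\epsilon T/2$.*

*Proof.* At any price where the demands differ, the Kullback–Leibler divergence between the two purchase distributions is at most
$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le\tfrac{16}3(2f)^2\le128\epsilon f.$$
By the chain rule and Pinsker's inequality, the two laws of the history are within total variation distance $\sqrt{64\epsilon\,\mathbb E_0[H]}\le1/24$. Since $0\le H\le6\epsilon T$, we get $\mathbb E_1[H]\le\epsilon T/4+6\epsilon T/24=\epsilon T/2$. The regret under $q_1$ is at least $\epsilon T-\mathbb E_1[H]$. ∎

### D.1. Proof of Theorem 4, Part 1

Let $\alpha=0$, and let $v\in\{\frac14,1\}$ have mean $\theta\in[\frac12,\frac34]$. Then $q_\theta(d)=1$ for $d\le\theta$. For $d>\theta$,
$$q_\theta(d)=\frac{\theta-1/4}{d-1/4},\qquad \pi_\theta(d)=\theta-\frac{1-q_\theta(d)}4 .$$
So price $d$ loses at least $|d-\theta|/4$, and $|q_\theta-q_{\theta'}|\le4|\theta-\theta'|$ at every price.

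Take $\theta\le\frac58$ and $\theta'=\theta+\frac1{8t}$. Coupling the first $t-1$ periods shows that the two laws of $d_t$ are within total variation distance $1/2$. Hence
$$\mathbb E_\theta|d_t-\theta|+\mathbb E_{\theta'}|d_t-\theta'|\ge\frac1{16t}.$$
Integrating over $\theta\in[\frac12,\frac58]$, the average of $\mathbb E_\theta|d_t-\theta|$ over $[\frac12,\frac34]$ is at least $1/(64t)$. The average regret is therefore at least $(\log T)/256$. ∎

### D.2. Proof of Theorem 4, Parts 2 and 3

*Reference buyer.* Let $0<\epsilon\le\kappa/720$ and $m=\frac1{4(1-\epsilon)}\le0.251$. The reference buyer has $\alpha=0$. Her valuation is $1$ with probability $m$ and $\epsilon$ otherwise. For $x\ge m$,
$$W_0(x)=m+\epsilon(x-m)=\tfrac14+\epsilon x.$$
Thus $q_0(d)=1$ for $d\le\frac14+\epsilon$. At higher prices,
$$q_0(d)=\frac1{4(d-\epsilon)},\qquad\pi_0(d)=\tfrac14+\epsilon q_0(d).$$
In particular $\sup\pi_0=\frac14+\epsilon$. On $[\frac12,\frac34]$ we have $q_0\in[\frac13,0.51]$, so each price there loses at least $\epsilon/3$.

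*Perturbations.* Let $J=\lfloor1/(24\epsilon)\rfloor\ge1/(30\epsilon)$ and $y_j=\frac12+6\epsilon j$. For $j\in[J]$, put $I_j=(y_{j-1},y_j]\subset[\frac12,\frac34]$. Let $q_j$ equal $q_0(y_{j-1})$ on $I_j$ and $q_0$ elsewhere. On $I_j$,
$$\pi_j(d)=\pi_0(y_{j-1})+(d-y_{j-1})q_0(y_{j-1})\le\tfrac14+4\epsilon ,$$
and $\pi_j(y_j)\ge\frac14+2\epsilon$. So the first two conditions of Lemma 4 hold for the pair $q_0,q_j$.

*Realization with capital cost $\kappa$.* The function $q_j$ is nonincreasing and left-continuous. Hence there is a random variable $X\in[\frac14,1]$ with $\mathbb P(X\ge d)=q_j(d)$ for $d\in[0,1]$. Let $v=1$ if $X=1$, which has probability $m$, and let $v=\kappa X$ otherwise. Then $S=q_j$, and
$$W(S(d))\ge m+\tfrac\kappa4(q_j(d)-m)\ge m+180\epsilon\,(q_j(d)-m).$$
Outside $I_j$, this is at least $W_0(q_0(d))\ge dq_j(d)$. On $I_j$ we have $q_j-m\ge0.08$, so it is at least $\frac14+14\epsilon\ge dq_j(d)$. The ROI constraint is thus satisfied at $S(d)$, and this buyer's demand is exactly $q_j$.

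*Conclusion.* Let $V\le T$ be the expected number of prices in $[\frac12,\frac34]$ posted to the reference buyer. The intervals $I_j$ are disjoint, so for some $j$,
$$\mathbb E_0[H]\le6\epsilon V/J\le180\epsilon^2V\le\epsilon T/4 .$$
Lemma 4 then gives regret at least $\epsilon T/2$, provided that $180\epsilon^3V\le c_1$.

For part 2, use $V\le T$ and take $\epsilon=\min\{\kappa/720,\ (c_1/(180T))^{1/3}\}$.

For part 3, the guarantee against the reference buyer gives $V\le3R/\epsilon$. Take $\epsilon=\min\{\kappa/720,\ (c_1/(540R))^{1/2}\}$. ∎

### D.3. Proof of Theorem 4, Part 4

Let $\epsilon=\sqrt{c_1\log T/(12T)}$. If $\kappa>4\epsilon$, the claim follows from part 2, so assume $\kappa\le4\epsilon$. Let $K=\lfloor\log_4(1/(4\epsilon))\rfloor$. For large $T$ we have $K\ge\max\{12,(\log T)/4\}$.

*Construction.* The reference demand is $q_0(d)=\min\{1,1/(4d)\}$, so $\sup\pi_0=\frac14$. Let $X\in[\frac14,1]$ satisfy $\mathbb P(X\ge d)=q_0(d)$ for $d\in[0,1]$. For $k\in[K]$, put
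$$w_k=4^{-k},\qquad b_k=\epsilon/w_k\in[\kappa,\tfrac14],\qquad e_k=\frac1{1+4w_k}\ge\tfrac12 .$$
Buyer $k$ has valuation $1$ if $X=1$, valuation $b_k$ if $e_k\le X<1$, and valuation $\kappa X$ if $X<e_k$. The first two events have probabilities $\frac14$ and $w_k$. For this buyer,
$$S(d)=q_0(\min\{d,e_k\}),\qquad W(x)=\tfrac14+b_k(x-\tfrac14)\quad\text{for }x\in[\tfrac14,\tfrac14+w_k].$$

Since $W(q_0(d))\ge\frac14\ge dq_0(d)$, her demand satisfies $q_0\le q_k\le S$. So $q_k=q_0$ on $[0,e_k]$, and $q_k\in[\frac14,\frac14+w_k]$ on $(e_k,1]$. At the price $(\frac14+\epsilon)/(\frac14+w_k)$ she buys with probability $\frac14+w_k$, which earns $\frac14+\epsilon$.

*The perturbations barely overlap.* Let $f_k=\pi_k-\pi_0\ge0$. It vanishes unless $d>e_k$, which implies $1-d<4w_k$. For such $d$, the ROI constraint reads
$$dq_k(d)\le\tfrac14+b_k\big(q_k(d)-\tfrac14\big).$$
Equivalently, $(d-b_k)(q_k(d)-\frac14)\le(1-d)/4$. As $d-b_k\ge\frac14$, we get $q_k(d)-\frac14\le1-d$. Hence
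$$f_k(d)\le b_k\big(q_k(d)-\tfrac14\big)\le\epsilon\min\Big\{1,\frac{1-d}{w_k}\Big\}.$$
So the first two conditions of Lemma 4 hold for each pair $q_0,q_k$. Summing over those $k$ with $w_k>(1-d)/4$, every price $d$ satisfies
$$\sum_kf_k(d)\le\epsilon\big(1+1+\tfrac14+\tfrac1{16}+\cdots\big)\le3\epsilon .$$

Consequently, some $k$ has
$$\mathbb E_0\sum_tf_k(d_t)\le\frac{3\epsilon T}K\le\min\Big\{\frac{\epsilon T}4,\frac{c_1}\epsilon\Big\}.$$
By Lemma 4, buyer $k$ causes regret at least $\epsilon T/2=\Omega(\sqrt{T\log T})$. ∎

## E. Supplementary Lemma

**Lemma 5 (Audibert and Bubeck 2009).** *In any stochastic bandit with $M$ arms and rewards in $[0,1]$, the policy MOSS with known horizon $n\ge M$ has expected regret at most $49\sqrt{Mn}$.*
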